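\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}[2]{\mathsf{KL}(#1\,\|\,#2)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\Lfx}{L_{f;\mathsf{x}}}
\newcommand{\Lft}{L_{f;\mathsf{t}}}
\newcommand{\Lsc}[1]{L_{\mathsf{sc},#1}}
\newcommand{\Lhigh}{L_{\mathsf{high}}}
\newcommand{\gmax}{g_{\max}}

\title{Inverting the Sampler:\\
A Short Proof of KL Convergence for DDIM-Type Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

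\begin{abstract}
We give a short proof of the theorem of Chen, Daras and Dimakis that the
restoration-degradation sampler converges in KL divergence, with polynomial
bounds, for general non-linear forward processes. The idea is to apply the
inverse of the sampler to a true data point. This produces a second trajectory
of the sampler, and one change of variables bounds the symmetrized KL divergence
by the distance between the two trajectories. What remains is the textbook error
estimate for Euler's method. The proof does not interpolate the sampler in time,
differentiate a divergence or a Fisher information, or estimate the score of the
sampler's law. It needs no additional assumption and bounds the KL divergence in
both directions.
\end{abstract}

\section{Introduction}

A diffusion model corrupts data with a forward stochastic process and generates
samples by undoing the corruption. This can be done without fresh randomness, by
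discretizing the probability flow ODE~\cite{song} or by running a denoising
diffusion implicit model (DDIM)~\cite{ddim}. Chen, Daras and Dimakis~\cite{cdd}
extended DDIM to non-linear forward processes. Each step of their sampler
restores the current iterate by a time $\ell h$ and then degrades it by a time
$(\ell-1)h$. Their main theorem states that the output is close to the data
distribution in KL divergence once $1/\ell$ and $\ell h$ are polynomially small.

Their proof embeds the sampler in a continuous-time process, derives its
continuity equation, and differentiates the KL divergence. The derivative
involves a relative Fisher information, which is controlled through two further
differential inequalities. Moreover, the drift error is measured under the law
of the sampler. Its bound depends on one of the Fisher-type estimates, which in
turn depends on the drift error, so a bootstrap is needed to finish.

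We show that all of these steps can be dropped.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
Under the assumptions of~\cite{cdd}, the law $p$ of the sampler's output and the
data distribution $q$ satisfy $\KL{p}{q}+\KL{q}{p}\le\varepsilon$ whenever
$1/\ell$ and $\ell h$ are polynomially small in the same parameters as
in~\cite{cdd}.
\end{theorem}

The sampler is a bijection, so a true sample from $q$ is also an output of the
sampler, started from a slightly different point. It is therefore enough to
compare two trajectories of \emph{one} discrete map. The ODE is used only to
show that their endpoints are close. This can be done with all local errors
evaluated on the exact solution, whose law is known in advance, so no bootstrap
arises. The symmetrization that we use is due to Polyanskiy and Wu~\cite{pw};
see Section~\ref{sec:related}.

\paragraph{Roadmap.}
Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:analysis} defines the
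sampler, states the theorem and outlines the argument, and
Section~\ref{sec:related} discusses earlier work. The complete proof consists of
one generic inequality and three short lemmas, in
Appendices~\ref{app:prelims}--\ref{app:error}. Appendix~\ref{app:ext} records two
extensions, on which the proof does not depend.

\section{Preliminaries}\label{sec:prelims}

The forward process on $\R^d$ is
\[
  \dd x_t=f_t(x_t)\,\dd t+g(t)\,\dd W_t,\qquad x_0\sim q,\qquad 0\le t\le T,
\]
and $q_t$ is the density of $x_t$. We work in reverse time throughout, and write
\[
  q^\leftarrow_t\triangleq q_{T-t},\qquad
  s_t\triangleq\nabla\ln q^\leftarrow_t,\qquad
  \bar f_t\triangleq f_{T-t},\qquad
  a_t\triangleq g(T-t)^2 .
\]
The probability flow ODE is
\begin{equation}\label{eq:ode}
  \dd X_t=\mu_t(X_t)\,\dd t,\qquad
  \mu_t\triangleq\tfrac12a_ts_t-\bar f_t,\qquad X_0\sim q_T .
\end{equation}
Its defining property is that $X_t\sim q^\leftarrow_t$ for all $t\in[0,T]$, and
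in particular $X_T\sim q$~\cite{song}. This property is part of the setup
of~\cite{cdd}, and it is the only fact about diffusions that we use.

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm
of a matrix. For a random vector $U$, let
$\rms{U}\triangleq(\E\norm{U}^2)^{1/2}$.

\section{Discretization Analysis}\label{sec:analysis}

\subsection{DDIM-type sampler}

Fix positive integers $\ell$ and $N$, and let $h=T/N$. The sampler
of~\cite{cdd} starts from $Y_0\sim q_T$. At a time $t=kh$ with $t+\ell h\le T$,
it first restores $x=Y_k$ to
\[
  z=x+\ell h\,\bigl(a_ts_t(x)-\bar f_t(x)\bigr).
\]
Degrading $z$ for a time $\tau$ with noise $\gamma$ gives
$z+\tau\bar f_{t+\ell h}(z)+\sqrt{a_{t+\ell h}\,\tau}\,\gamma$. The sampler
chooses $\gamma$ so that $\tau=\ell h$ would return $x$, and then degrades for
time $\tau=(\ell-1)h$. After eliminating $\gamma$, the step is
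\begin{equation}\label{eq:sampler}
  Y_{k+1}=z+(\ell-1)h\,\bar f_{t+\ell h}(z)
  +\sqrt{1-1/\ell}\,\bigl(x-z-\ell h\,\bar f_{t+\ell h}(z)\bigr).
\end{equation}
When $t+\ell h>T$, it takes the Euler step $Y_{k+1}=Y_k+h\mu_{kh}(Y_k)$ instead.
We denote the law of the output $Y_N$ by $p$.

\subsection{Statement of results}

The hypotheses are those of~\cite[Assumption~1]{cdd}.

\begin{assumption}\label{as:smooth}
There are $\Lft,\Lfx,L_g,R,\gmax,\beta,\Lsc{t},\Lhigh\ge1$ and $c>0$ such that,
for all $r,t\in[0,T]$ and $x\in\R^d$:
\begin{enumerate}
  \item $f_t(x)$ has Lipschitz constant $\Lft$ in $t$ and $\Lfx$ in $x$, and
  $\norm{f_t(0)}\le R$.
  \item $g^2$ has Lipschitz constant $L_g$ and is bounded by $\gmax^2$.
  \item $s_t$ has Lipschitz constant $\Lsc{t}$, and
  \begin{equation}\label{eq:holder}
    \norm{s_t(x)-s_r(x)}\le\beta|t-r|^c\,\bigl(1+\norm{x}+\norm{s_t(x)}\bigr).
  \end{equation}
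  \item $\nabla f_t$ and $\nabla s_t$ have Lipschitz constant $\Lhigh$.
\end{enumerate}
\end{assumption}

\noindent Set $L\triangleq\sup_t\Lsc{t}$, and collect the parameters as
\begin{gather*}
  \Lambda'\triangleq
  \exp\Bigl(\int_0^T\bigl(\Lfx^2+\gmax^2\Lsc{\lfloor t/h\rfloor h}\bigr)\,\dd t\Bigr),\\
  P\triangleq\max\bigl\{2,\Lft,\Lfx,L_g,R,\gmax,\beta,L,\Lhigh,\Lambda',d,
  \E\norm{X_0}^2\bigr\}.
\end{gather*}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. If
Assumption~\ref{as:smooth} holds, $P<\infty$, and
\begin{equation}\label{eq:step}
  \ell h\,(\Lfx+\gmax^2L)\le\tfrac14,
\end{equation}
then
\begin{equation}\label{eq:main}
  \KL{p}{q}+\KL{q}{p}\le P^C\,\bigl(\ell^{-1}+\ell h+h^c\bigr).
\end{equation}
Consequently, for $0<\varepsilon\le1$, we have $\KL{p}{q}\le\varepsilon$ whenever
$\ell\ge\mathfrak C_1$ and $\ell h\le\mathfrak C_2^{-1}$, where
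$\mathfrak C_1\triangleq3P^C/\varepsilon$ and
$\mathfrak C_2\triangleq\mathfrak C_1^{\max(1,1/c)}$.
\end{theorem}

The last sentence is~\cite[Theorem~4.1]{cdd}. That statement also allows a
dependence on a second quantity $\Lambda$, defined like $\Lambda'$ with
$\Lsc{t}$ in the integrand, which we do not need.

\begin{remark}\label{rem:holder}
As in~\cite{cdd}, the degree of $\mathfrak C_2$ depends on $c$. Also, the last
term of~\eqref{eq:holder} is printed in~\cite{cdd} as
$\norm{\nabla q^\leftarrow_t(x)}$, while the proof there uses
$\norm{\nabla\ln q^\leftarrow_t(x)}$, as we do. Neither point matters.
Appendix~\ref{app:ext} shows that~\eqref{eq:main} holds without the term $h^c$ as
soon as $s_t(x)$ is continuous in $t$, which is true under either reading.
\end{remark}

\subsection{Proof overview}

The core of the proof is an inequality about iterated maps, in which no ODE
appears. Consider any iteration $Y_{k+1}=Y_k+h\,b_k(Y_k)$, $0\le k<N$, with
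$Y_0\sim\pi$ and $T=Nh$. Let $p$ be the law of $Y_N$, and let $q$ be a target.

\begin{assumption}\label{as:generic}
There are $L,L_0,\dots,L_{N-1},M\ge0$ such that:
\begin{enumerate}
  \item $\pi$ and $q$ are positive densities with finite second moments, and
  $\nabla\ln\pi$ and $\nabla\ln q$ are $L$-Lipschitz.
  \item Each $b_k$ is $L_k$-Lipschitz with $hL_k\le1/2$, and $\nabla b_k$ is
  $M$-Lipschitz.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:generic}
Suppose Assumption~\ref{as:generic} holds, and let $X\sim q$ be coupled with
$Y_N$ in any way. Put $K\triangleq\exp(h\sum_kL_k)$ and
$w\triangleq K^2\rms{X-Y_N}$. Then
\[
  \KL{p}{q}+\KL{q}{p}\le2\bigl(\sqrt{dL}+dMT\bigr)\,w+Lw^2 .
\]
\end{theorem}

To prove this, we take the trajectory $(Z_k)$ of the iteration that \emph{ends}
at $X$. The symmetrized divergence is the expected difference between the values
of $\ln(p/q)$ at $Y_N$ and at $Z_N$. By change of variables, this splits into
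increments of $\ln q$, of $\ln\pi$ and of the one-step log-Jacobians. Each is the
increment of a single regular function between two nearby points.
Appendix~\ref{app:inversion} carries this out.

For Theorem~\ref{thm:main}, we start the sampler and the ODE at the same point
and take $X=X_T$. Appendix~\ref{app:error} checks Assumption~\ref{as:generic} by
the chain rule, and bounds $\rms{X_T-Y_N}$ by summing local errors.

\section{Related Work}\label{sec:related}

The sampler, the assumptions and the convergence theorem are due to Chen, Daras
and Dimakis~\cite{cdd}. We follow them in viewing the sampler as a perturbed
Euler scheme. They also observe that its steps are invertible, and use this to
identify the drift of their interpolated process. We are not aware of another
proof of their theorem.

The closest precedent for Theorem~\ref{thm:generic} is the bound of Polyanskiy
and Wu~\cite[Proposition~1]{pw} on the symmetrized KL divergence in terms of the
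Wasserstein distance, for two densities whose scores grow at most linearly. We
borrow their device of writing this divergence as increments of log-densities
under a coupling. Our addition is to pull the increment of $\ln p$ back through
the sampler, so that no estimate on $\nabla\ln p$ is required.
Lemma~\ref{lem:score} is standard, and its proof is the argument for
sub-Gaussianity of the score from~\cite{negrea,ac}. The density formula for
compositions of near-identity maps is familiar from normalizing
flows~\cite{iresnet}. Our trajectory estimate is the classical analysis of
Euler's method; see~\cite{gz,vd} for Wasserstein bounds of this kind for
probability flows.

Several later works bound the total variation error of deterministic samplers.
Li, Wei, Chen and Chi~\cite{lwcc} follow density ratios along the iterates by
change of variables. Huang, Huang and Lin~\cite{hhl} combine characteristics with
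the Gagliardo--Nirenberg inequality, and allow $L^2$ score error. Li, Di and
Gu~\cite{ldg} differentiate the total variation along an interpolation. For
linear forward processes these works avoid exponential factors like $\Lambda'$,
but they do not give the KL statement above. All three estimate the difference
between the Jacobians or divergences of the exact and approximate dynamics.
Similarly, the KL stability bound of~\cite{bhkms} uses a Sobolev distance between
transport maps. Our proof makes no such comparison.

KL bounds between two continuous-time flows appear in~\cite{shpl} and
\cite[Section~5.4]{cfm}. Like~\cite{cdd}, they differentiate the divergence and
then control the difference of the scores. The latter work also gives an example
in which Lipschitz velocities and a vanishing Wasserstein error do not yield KL
convergence.

\section{Conclusion}

Under the smoothness assumptions of~\cite{cdd}, KL convergence of a
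deterministic sampler follows from mean-square convergence of its output and one
change of variables. Theorem~\ref{thm:generic} uses nothing specific to
restoration and degradation, so it applies to any one-step scheme satisfying
Assumption~\ref{as:generic}.

\paragraph{Limitations and future directions.}
Our bound keeps two features of the original: the factor $\Lambda'$, which is
exponential in an integrated Lipschitz constant, and the Lipschitz condition on
$\nabla s_t$. We have not optimized the exponent $C$. It would be interesting to
know whether an equally short argument can avoid $\Lambda'$ for non-linear
forward processes.

\appendix

\section{Proof Preliminaries}\label{app:prelims}

We need one elementary fact about smooth densities.

\begin{lemma}\label{lem:score}
Let $\rho$ be a positive density on $\R^d$ whose score $s=\nabla\ln\rho$ is
$L$-Lipschitz, and let $U\sim\rho$. Then $\rms{s(U)}\le\sqrt{dL}$. Moreover, for
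any random vector $V$ with $\rms{U-V}\le w$,
\[
  \E\bigl[\ln\rho(U)-\ln\rho(V)\bigr]\le\sqrt{dL}\,w+\tfrac12Lw^2 .
\]
\end{lemma}

\begin{proof}
Since $s$ is $L$-Lipschitz, for all $x,v\in\R^d$ we have
\begin{equation}\label{eq:taylor}
  \ln\rho(x+v)\ge\ln\rho(x)+\langle s(x),v\rangle-\tfrac12L\norm{v}^2 .
\end{equation}
Exponentiating and integrating over $x$ gives
$\E e^{\langle s(U),v\rangle}\le e^{L\norm{v}^2/2}$. Average this over
$v=\pm\tau e_i$, where $e_i$ is a coordinate vector, and use
$\cosh y\ge1+y^2/2$ to get
$\E\langle s(U),e_i\rangle^2\le2(e^{L\tau^2/2}-1)/\tau^2$. Letting $\tau\to0$ and
summing over $i$ proves the first claim. For the second, put $x=U$ and $v=V-U$
in~\eqref{eq:taylor} and apply Cauchy--Schwarz.
\end{proof}

\section{Inversion Argument}\label{app:inversion}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $F_k(x)\triangleq x+h\,b_k(x)$. For each $y$ the map $x\mapsto y-h\,b_k(x)$ is
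a contraction, so $F_k$ is a bijection. Since $hL_k\le1/2$,
\[
  \norm{F_k(x)-F_k(x')}\ge(1-hL_k)\norm{x-x'}\ge e^{-2hL_k}\norm{x-x'} .
\]
Define $Z_N\triangleq X$ and $Z_k\triangleq F_k^{-1}(Z_{k+1})$. Iterating the last
inequality gives
\begin{equation}\label{eq:close}
  \rms{Z_k-Y_k}\le w\qquad\text{for all }0\le k\le N .
\end{equation}

The Jacobian $\nabla F_k$ is $hM$-Lipschitz and takes values in the convex set
$\{A:\norm{A-\Id}\le1/2\}$. On this set $\det A>0$, and the derivative of
$\ln\det$ in a direction $B$ satisfies
$|\operatorname{Tr}(A^{-1}B)|\le2d\norm{B}$. Hence $F_k$ is a diffeomorphism, and
$J_k\triangleq\ln\det\nabla F_k$ is $2dMh$-Lipschitz. By change of variables,
every sequence with $y_{k+1}=F_k(y_k)$ satisfies
\[
  \ln p(y_N)=\ln\pi(y_0)-\sum_{k<N}J_k(y_k).
\]
Apply this to both $(Y_k)$ and $(Z_k)$. As $Y_N\sim p$ and $Z_N\sim q$,
\begin{align*}
  \KL{p}{q}+\KL{q}{p}
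  &=\E\Bigl[\ln\frac{p(Y_N)}{q(Y_N)}+\ln\frac{q(Z_N)}{p(Z_N)}\Bigr]\\
  &=\E\ln\frac{q(Z_N)}{q(Y_N)}+\E\ln\frac{\pi(Y_0)}{\pi(Z_0)}
    +\sum_{k<N}\E\bigl[J_k(Z_k)-J_k(Y_k)\bigr].
\end{align*}
All terms are integrable, because $Y_k$ and $Z_k$ are square-integrable and
$\ln q$, $\ln\pi$, $J_k$ grow at most quadratically. Since $Z_N\sim q$ and
$Y_0\sim\pi$, Lemma~\ref{lem:score} and~\eqref{eq:close} bound each of the first
two terms by $\sqrt{dL}\,w+Lw^2/2$. By~\eqref{eq:close}, the sum is at most
$N\cdot2dMh\cdot w=2dMTw$.
\end{proof}

\section{Bounding the Trajectory Error}\label{app:error}

We now work under the hypotheses of Theorem~\ref{thm:main}. We write
$A\lesssim B$ to mean $A\le P^{O(1)}B$ with an absolute exponent, and set
$\eta\triangleq\ell^{-1}+\ell h+h^c\le3$. Since $\Lfx\ge1$, we have
$T\le e^{\Lfx T}\le\Lambda'\lesssim1$.

\subsection{The sampler's drift}

Let
\[
  u_k\triangleq a_{kh}s_{kh}-\bar f_{kh},\qquad
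  z_k(x)\triangleq x+\ell h\,u_k(x),\qquad
  \theta\triangleq\ell\bigl(1-\sqrt{1-1/\ell}\bigr)=\frac1{1+\sqrt{1-1/\ell}} .
\]
Then $\theta\in[\frac12,1]$ and $\theta-\frac12=\theta^2/(2\ell)\le1/\ell$.
Substituting $\sqrt{1-1/\ell}=1-\theta/\ell$ in~\eqref{eq:sampler} gives
$Y_{k+1}=Y_k+h\,b_k(Y_k)$, where
\begin{align}
  b_k&=\theta\,u_k-(1-\theta)\,\bar f_{(k+\ell)h}\circ z_k\label{eq:b1}\\
     &=\mu_{kh}+(\theta-\tfrac12)\,a_{kh}s_{kh}
       +(1-\theta)\bigl(\bar f_{kh}-\bar f_{(k+\ell)h}\circ z_k\bigr).\label{eq:b2}
\end{align}
In the final Euler steps, $b_k=\mu_{kh}=\frac12u_k-\frac12\bar f_{kh}$.

\begin{lemma}\label{lem:smooth}
Part 2 of Assumption~\ref{as:generic} holds with
$L_k=2(\Lfx+\gmax^2\Lsc{kh})$ and $M=6\gmax^2\Lhigh$. With these choices,
$K\le(\Lambda')^2$.
\end{lemma}

\begin{proof}
The map $u_k$ is $(L_k/2)$-Lipschitz and $\nabla u_k$ is $(M/3)$-Lipschitz.
By~\eqref{eq:step}, $z_k$ is $2$-Lipschitz. So $\bar f_{(k+\ell)h}\circ z_k$ is
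$2\Lfx$-Lipschitz, and by the chain rule its Jacobian has Lipschitz constant at
most $4\Lhigh+\Lfx\,\ell h\,M/3\le M$. Thus, in~\eqref{eq:b1} and in the Euler
steps alike, $b_k$ is a convex combination of $L_k$-Lipschitz maps with
$M$-Lipschitz Jacobians. Finally, $hL_k\le1/2$ by~\eqref{eq:step}, and
$h\sum_kL_k\le2\ln\Lambda'$ by the definition of $\Lambda'$.
\end{proof}

\subsection{Local error along the exact flow}

\begin{lemma}\label{lem:local}
For $0\le k<N$ and $kh\le t\le(k+1)h$, we have $\rms{X_t}\lesssim1$ and
\[
  \rms{\mu_t(X_t)-b_k(X_{kh})}\lesssim\eta .
\]
\end{lemma}

\begin{proof}
Since $X_t\sim q^\leftarrow_t$, Lemma~\ref{lem:score} gives
$\rms{s_t(X_t)}\le\sqrt{dL}$ for every $t$. As
$\norm{\bar f_t(x)}\le R+\Lfx\norm{x}$, Gr\"onwall's inequality applied to each
path of~\eqref{eq:ode} yields
\[
  \norm{X_t}\le e^{\Lfx T}\Bigl(\norm{X_0}
  +\int_0^T\bigl(R+\gmax^2\norm{s_\tau(X_\tau)}\bigr)\,\dd\tau\Bigr).
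\]
Hence $X_t$, $s_t(X_t)$, $\bar f_t(X_t)$ and $\mu_t(X_t)$ all have $L^2$ norm
$\lesssim1$, uniformly on $[0,T]$. With $r=kh$, it follows that
$\rms{X_t-X_r}\lesssim h$ and $\rms{u_k(X_r)}\lesssim1$. Now
Assumption~\ref{as:smooth} and~\eqref{eq:b2} give
\begin{align*}
  \norm{\mu_t(X_t)-\mu_r(X_t)}
    &\le h\Lft+hL_g\norm{s_t(X_t)}+\gmax^2\norm{s_t(X_t)-s_r(X_t)},\\
  \norm{\mu_r(X_t)-\mu_r(X_r)}
    &\le(\Lfx+\gmax^2L)\,\norm{X_t-X_r},\\
  \norm{\mu_r(X_r)-b_k(X_r)}
    &\le\ell^{-1}\gmax^2\norm{s_r(X_r)}+\ell h\,\bigl(\Lft+\Lfx\norm{u_k(X_r)}\bigr),
\end{align*}
where the last difference is zero in an Euler step. By~\eqref{eq:holder},
$\rms{s_t(X_t)-s_r(X_t)}\lesssim h^c$. So the three lines have $L^2$ norms
$\lesssim h+h^c$, $\lesssim h$ and $\lesssim\ell^{-1}+\ell h$ respectively, and we
add them.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
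Take $Y_0=X_0$, and let $\Delta_k\triangleq X_{kh}-Y_k$. Then $\Delta_0=0$ and
\[
  \Delta_{k+1}=\Delta_k+h\bigl(b_k(X_{kh})-b_k(Y_k)\bigr)
  +\int_{kh}^{(k+1)h}\bigl(\mu_t(X_t)-b_k(X_{kh})\bigr)\,\dd t .
\]
By Lemmas~\ref{lem:smooth} and~\ref{lem:local},
$\rms{\Delta_{k+1}}\le e^{hL_k}\rms{\Delta_k}+P^{O(1)}h\eta$. Therefore
\[
  \rms{X_T-Y_N}\lesssim KT\eta\lesssim\eta .
\]
The same two lemmas and Assumption~\ref{as:smooth} show that
Assumption~\ref{as:generic} holds with $\pi=q_T$. Apply Theorem~\ref{thm:generic}
with $X=X_T$. Since $w\lesssim\eta\le3$, we obtain~\eqref{eq:main}.

For the last claim, we may take $C\ge6$. Then
$\mathfrak C_2\ge8P^3\ge4(\Lfx+\gmax^2L)$, so $\ell h\le\mathfrak C_2^{-1}$
implies~\eqref{eq:step}. If also $\ell\ge\mathfrak C_1$, then each of
$\ell^{-1}$, $\ell h$ and $h^c$ is at most $\varepsilon/(3P^C)$.
\end{proof}

\section{Two Extensions}\label{app:ext}

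\paragraph{Removing $\beta$ and $c$.}
Replace~\eqref{eq:holder} by continuity of $t\mapsto s_t(x)$. We claim
that~\eqref{eq:main} holds without the term $h^c$, and with $\beta$ omitted
from $P$. In particular, one can take $\mathfrak C_2=\mathfrak C_1$.

Condition~\eqref{eq:holder} was used only to bound $\rms{s_t(X_t)-s_r(X_t)}$ for
$r\le t\le r+h$, so it suffices to show that this quantity is $\lesssim h$. The
field $\mu$ is jointly continuous. So is $\nabla\mu$, which is $M$-Lipschitz in
$x$ and hence a uniform limit of difference quotients. The flow $\Phi_\tau$
of~\eqref{eq:ode} from time $r$ to time $\tau\in[r,t]$ is therefore a $C^1$
diffeomorphism. With $\lambda\triangleq\Lfx+\gmax^2L$, it satisfies
$\norm{\nabla\Phi_\tau-\Id}\le e^{\lambda h}-1\le2\lambda h\le1$. By change of
variables and Liouville's formula,
\[
  \ln q^\leftarrow_r(x)-\ln q^\leftarrow_t(\Phi_t(x))
  =\int_r^t(\operatorname{div}\mu_\tau)(\Phi_\tau(x))\,\dd\tau .
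\]
The right side is $2dMh$-Lipschitz in $x$. So the gradient of the left side,
$s_r(x)-\nabla\Phi_t(x)^\top s_t(\Phi_t(x))$, has norm at most $2dMh$. At $x=X_r$
this gives
\[
  \norm{s_r(X_r)-s_t(X_t)}\le2h\,\bigl(dM+\lambda\norm{s_t(X_t)}\bigr),
\]
which has $L^2$ norm $\lesssim h$. Since also
$\rms{s_r(X_t)-s_r(X_r)}\le L\rms{X_t-X_r}\lesssim h$, the claim follows.

\paragraph{Estimated scores.}
Suppose that the sampler uses $\hat s_k$ in place of $s_{kh}$, where $\hat s_k$ is
$\Lsc{kh}$-Lipschitz, $\nabla\hat s_k$ is $\Lhigh$-Lipschitz, and
$\rms{\hat s_k(X_{kh})-s_{kh}(X_{kh})}\le\varepsilon_{\mathsf{sc}}\le1$.
Lemma~\ref{lem:smooth} is unchanged. By~\eqref{eq:b1} and $\ell h\Lfx\le1$, the
drift $b_k$ changes pointwise by at most $\gmax^2\norm{\hat s_k-s_{kh}}$, and the
same is true in the Euler steps. Hence Lemma~\ref{lem:local}, and with
it~\eqref{eq:main}, holds with $\eta+\varepsilon_{\mathsf{sc}}$ in place of $\eta$.

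\end{document}
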